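# Explaining tail dependence by a bounded covariate: sharp bounds under Hölder conditional margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which conditional tail dependence coefficients $\eta(x)$ are compatible with the unconditional distribution of a bivariate response. The covariate has a density bounded away from zero on $[0,1]^p$, the conditional margins are $\beta$-Hölder in $x$, and the conditional joint tails follow a Hall-type model uniformly in $x$. We show that the odds $\eta/(1-\eta)$ of the unconditional coefficient are at most $1+p/\beta$ times the largest conditional odds, and that this constant is sharp. When the response has a density with a continuous gauge function, we find the exact threshold: $\max_x\eta(x)$ cannot lie below it, and every $\beta$-Hölder function into $(0,1)$ whose maximum lies above it is realized by some covariate. For a Gaussian copula with correlation $r$ and $\beta=1$, the least dimension that permits $\eta(x)\equiv1/2$ is $2^{\{1+o(1)\}\pi/(2\arccos r)}$ as $r\to1$.

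*AMS subject classifications:* primary 62G32; secondary 62H05, 60F10

*Keywords:* Coefficient of tail dependence; Confounding; Gauge function; Random covariate

## 1. Introduction

Two variables may be extreme together because both respond to a third. High concentrations of two pollutants, for example, may coincide because both peak at the same places and in the same season. This is one reason for measuring extremal dependence conditionally on covariates, as is done in [4,5] for dependence functions and in [7] for the coefficient of tail dependence of [10]. If the pooled data show strong tail dependence and the conditional analysis shows little, one says that the covariate explains the dependence. This paper determines how far such an explanation can go within the framework used for the conditional analysis.

Consider a response $Y=(Y^{(1)},Y^{(2)})$ and a covariate $X$ whose density $f_X$ is bounded away from zero on its support $S_X=[0,1]^p$. The conditional margins $F_j(\cdot|x)$ are continuous, and $\|\cdot\|$ is the maximum norm. We call $X$ *admissible* if, in addition, the next two assumptions hold.

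**Assumption $(\mathcal M)$.** There are $\tau>0$ and continuous functions $C:S_X\to(0,\infty)$ and $\eta:S_X\to(0,1]$ such that, uniformly in $x$ as $t\to0$,
$$\Pr\{1-F_1(Y^{(1)}|x)<t,\ 1-F_2(Y^{(2)}|x)<t\mid X=x\}=C(x)t^{1/\eta(x)}\{1+O(t^\tau)\}.$$

**Assumption $(\mathcal F)$.** There is $M<\infty$ such that $|F_j(y|x)-F_j(y|x')|\le M\|x-x'\|^\beta$ for all $y,x,x'$ and $j=1,2$.

The exponent $\beta\in(0,1]$ is fixed, and we write
$$q:=p/\beta,\qquad \bar\eta:=\max_x\eta(x).$$
Assumption $(\mathcal F)$ is that of [4,7]. Assumption $(\mathcal M)$ follows on our $S_X$ from conditions (2), (3) and $(\mathcal H)$ of [7]. Indeed, the functions $\varepsilon(z|\cdot)$ appearing there are equicontinuous, so they converge uniformly to a continuous negative limit.

Our question is: given the distribution of $Y$, which functions $\eta(\cdot)$ can an admissible covariate produce? We first give a lower bound on $\bar\eta$ that uses only $q$ and the unconditional coefficient. We then assume that $Y$ has a density with a continuous gauge function, and identify the exact threshold for $\bar\eta$. It can be strictly higher than the first bound, because the observations that mask a group of joint extremes may themselves be joint extremes, and must be masked in turn. For instance, take a Gaussian copula with correlation $0.99$ and $\beta=1$. The first bound says that $\eta(x)\equiv1/2$ requires $p\ge198$. In fact it requires $p>6600$.

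Bounds on the association that a third variable can explain go back to [1]; see [2] for a modern treatment. They concern risk ratios, and neither dimension nor smoothness enters. In extreme value theory, [3,9] compute the tail dependence created by a common random scale. That is the forward problem for a specified mechanism, whereas we fix the law of $Y$ and optimize over mechanisms. The partial copula studied in [6] averages the conditional copulas. Its coefficient cannot exceed $\bar\eta$, so the excess studied here is due to variation of the margins. We use the description of joint tails by gauge functions developed in [11,12]. We know of no earlier bound, or realization theorem, of the kind given here.

Section 2 treats the case where only the unconditional coefficient is given, and Section 3 the case where the whole distribution of $Y$ is given. Section 4 works out two copula families. The Appendix contains the proofs.

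## 2. Case of a given unconditional coefficient

We standardize $Y^{(1)}$ and $Y^{(2)}$ to be unconditionally unit exponential. The transformations involved are non-decreasing, and by $(\mathcal F)$ their intervals of constancy are null sets for every conditional law. Admissibility is therefore unaffected. Define the unconditional coefficients by
$$\frac1{\eta_0}:=\liminf_{a\to\infty}\frac{-\ln\Pr(Y^{(1)}>a,Y^{(2)}>a)}{a},\qquad \chi_0:=\limsup_{a\to\infty}e^a\Pr(Y^{(1)}>a,Y^{(2)}>a).$$
The conditional counterpart of $\chi_0$ is $\chi(x):=C(x)\mathbb 1_{\{\eta(x)=1\}}$. Put $\bar\chi:=\sup_x\chi(x)$.

**Theorem 2.1.** *Let $X$ be admissible.*

*(i) We have*
$$\bar\eta\ \ge\ \theta_q:=\frac{\eta_0}{1+q(1-\eta_0)}.\tag{1}$$
*Equivalently, if $\bar\eta<1$, then $\eta_0<1$ and*
$$\frac{\eta_0}{1-\eta_0}\le\Big(1+\frac p\beta\Big)\frac{\bar\eta}{1-\bar\eta}.$$

*(ii) If $\bar\chi<1$, then $\chi_0<1$ and*
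$$\frac{\chi_0}{1-\chi_0}\le2\,\frac{\bar\chi}{1-\bar\chi}.$$

*For every $p$ and $\beta$, neither $1+p/\beta$ nor $2$ can be replaced by a smaller constant.*

Thus an admissible covariate never removes asymptotic dependence at all covariate values. With three covariates, as in the air pollution study of [7], and $\beta=1$, conditional near independence everywhere, $\eta(x)\equiv1/2$, forces $\eta_0\le4/5$.

The restriction on the covariate matters. A positively correlated Gaussian pair is conditionally independent given one Gaussian factor. That factor is unbounded, however, and $(\mathcal F)$ fails once it is transformed to be uniform on $[0,1]$.

## 3. Case of a given unconditional distribution

We now fix the law of $Y$, still with unit exponential margins. Write $|y|:=|y_1|+|y_2|$.

**Assumption $(\mathcal G)$.** $Y$ has a density $f$, and there is a continuous function $g:[0,\infty)^2\to[0,\infty)$, homogeneous of order one, with the following property. For each $\varepsilon>0$ there is $K_\varepsilon$ such that
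$$f(y)\le K_\varepsilon e^{-g(y)+\varepsilon|y|}\ \text{ if }\max(y_1,y_2)\ge1,\qquad f(y)\ge K_\varepsilon^{-1}e^{-g(y)-\varepsilon|y|}\ \text{ if }\min(y_1,y_2)\ge1 .$$

This is a uniform version of the density condition that defines the gauge function $g$ in [12]. Put $g_1(a,b):=g(a,b)$ and $g_2(a,b):=g(b,a)$. As in [11,12],
$$g(a,b)\ge\max(a,b),\qquad \min_{b\ge0}g_j(1,b)=1,\qquad \min_{a,b\ge1}g(a,b)=1/\eta_0.\tag{2}$$

Fix $\theta\in(0,1)$ and $j\in\{1,2\}$. Let $j_k:=j$ for odd $k$ and $j_k:=3-j$ for even $k$. A *chain of type $j$* consists of numbers $m,w\ge0$ and $\ell_1=1,\ \ell_2,\ell_3,\ldots\ge0$ such that
$$g_{j_k}(\ell_k,\ell_{k+1})\le m\theta^k+\min(w,\,qm\theta^k),\qquad k\ge1.\tag{3}$$
Let $\Phi_j(\theta)$ be the infimum of $m+w$ over these chains. It is at least 1 by (2), and it is finite because one may take $\ell_2=\ell_3=\dots=0$ and $m$ large. Define
$$\Lambda(\theta):=\min\{g(a,b):a\Phi_1(\theta)\ge1,\ b\Phi_2(\theta)\ge1\},\qquad \eta_q:=\inf\{\theta\in(0,1):\Lambda(\theta)\ge1\},$$
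with $\eta_q:=1$ if the set is empty. Here $\Lambda$ is the joint survival exponent of [13], evaluated at $(1/\Phi_1,1/\Phi_2)$. For symmetric $g$, the condition $\Lambda(\theta)\ge1$ reads $\Phi_1(\theta)\le1/\eta_0$. For convex $g$, computing $\Phi_j$ is a convex program.

The following picture motivates (3). Take a cluster of joint extremes of probability $e^{-n(m+w)}$, with $n$ large, and assign it to a set of covariate values of probability $e^{-nw}$. Its conditional probability is then $e^{-nm}$. This is compatible with a conditional coefficient $\theta$ only if, in one coordinate, the cluster is outranked by a second one of conditional probability $e^{-nm\theta}$. The second must be outranked in the other coordinate by a third, and so on. The $k$th masking cluster lies at levels $(n\ell_k,n\ell_{k+1})$. It must be present wherever its predecessor is and, because of $(\mathcal F)$, on a set of probability at least $e^{-nqm\theta^k}$. Inequality (3) says that the law of $Y$ has enough mass at that location to supply it.

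**Theorem 3.1.** *Assume $(\mathcal G)$.*

*(i) Every admissible covariate satisfies $\bar\eta\ge\eta_q$.*

*(ii) Let $\eta:S_X\to(0,1)$ be any $\beta$-Hölder function with $\max_x\eta(x)>\eta_q$. Then there is a random vector $(X,Y)$ such that $Y$ has density $f$ and $X$ is admissible with conditional coefficient $\eta(\cdot)$. Moreover, $f_X$ and $C$ can be taken $\beta$-Hölder.*

In (ii) the law of $Y$ is reproduced exactly. Among $\beta$-Hölder functions into $(0,1)$, only those with maximum equal to $\eta_q$ are left undecided. Apart from these, the law of $Y$ restricts the maximum of $\eta(\cdot)$ and no other feature. The construction gives the remainder $O(t^\tau)$ of $(\mathcal M)$; we do not claim the finer conditions imposed on that remainder in [7].

To compare $\eta_q$ with the bound (1), let
$$\alpha_j:=\min\{b\ge0:g_j(1,b)=1\}.$$
When the root is unique, it is the geometric counterpart of the slope in the conditional extremes model of [8]; see [12].

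**Proposition 3.1.** *Assume $(\mathcal G)$ and $\eta_0<1$.*

*(i) We have $\theta_q\le\eta_q\le\max(\theta_q,\alpha_1,\alpha_2)$.*

*(ii) If $g$ is symmetric, then $\eta_q=\theta_q$ if and only if $\alpha_1\le\theta_q$.*

*(iii) If $g$ is symmetric, define $e_1:=\eta_0$ and $e_{k+1}:=\min\{b\ge0:g(e_k,b)\le1\}$. Then*
$$\frac{e_k}{1-\eta_0}\le(1+q)\frac{\eta_q^{\,k}}{1-\eta_q},\qquad k\ge1.\tag{4}$$

The numbers $e_k$ describe a staircase descending through the set $\{g\le1\}$. Each step gives one inequality, and the first is that of Theorem 2.1(i).

## 4. Two examples

**Case 1: the inverted logistic copula.** Here $\Pr(Y^{(1)}>a,Y^{(2)}>b)=e^{-g(a,b)}$, with $g(a,b)=(a^\zeta+b^\zeta)^{1/\zeta}$ and $\zeta\ge1$. The density is $(ab)^{\zeta-1}g^{1-2\zeta}(g+\zeta-1)e^{-g}$, so $(\mathcal G)$ holds, with $\eta_0=2^{-1/\zeta}$ and $\alpha_1=\alpha_2=0$. Hence $\eta_q=\theta_q$ for every $q$. By Theorem 3.1(ii), the constant in Theorem 2.1(i) is therefore sharp.

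**Case 2: the Gaussian copula.** For a correlation $r=\cos\omega$, with $0<\omega\le\pi/2$, Assumption $(\mathcal G)$ holds with
$$g(a,b)=\frac{a+b-2r\sqrt{ab}}{1-r^2},\qquad \eta_0=\frac{1+r}2,\qquad\alpha_1=\alpha_2=r^2 .$$

**Corollary 4.1.** *Let $Y$ have this Gaussian copula.*

*(i) We have $\eta_q\ge(1+r)/\{2+q(1-r)\}$, with equality if and only if $qr^2\le1+2r$.*

*(ii) If $\pi/(2N+1)<\omega<\pi/(2N-1)$ for an integer $N\ge1$, then $q^{1/N}\eta_q$ stays bounded away from zero and infinity as $q\to\infty$.*

*(iii) Take $\beta=1$, and let $p(r)$ be the least dimension of an admissible covariate with $\eta(x)\equiv1/2$. If $r^2<1/2$ and $2r/(1-r)$ is not an integer, then $p(r)=\lceil2r/(1-r)\rceil$. As $r\to1$,*
$$\log_2p(r)\sim\frac{\pi}{2\arccos r}.$$

So the tail dependence that no admissible covariate can remove decays like $1/q$ for $r<1/2$, like $q^{-1/2}$ for $1/2<r<\cos(\pi/5)$, like $q^{-1/3}$ for $\cos(\pi/5)<r<\cos(\pi/7)$, and so on. For the inverted logistic copula with the same $\eta_0$, it always decays like $1/q$.

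## Appendix. Proofs

Below, $K$ and $c$ are positive constants whose values may change. We write $\mu$ for the law of $X$, and $S_j(a|x)$ and $S(a_1,a_2|x)$ for the conditional marginal and joint survival functions. Since a copula is monotone in each argument, $(\mathcal M)$ gives
$$S(a_1,a_2|x)\le K\max\{S_1(a_1|x),S_2(a_2|x)\}^{1/\bar\eta}.\tag{5}$$

The first lemma is a standard interpolation inequality.

**Lemma A.1.** *Let $\mu$ have a density bounded away from zero on $S_X$, and let $h:S_X\to[0,M]$ be $\beta$-Hölder with constant $M$. If $h(x)\ge t$ for some $x$, then $\mu(h\ge t/2)\ge ct^q$. Consequently $\sup h\le K(\int h\,d\mu)^{1/(1+q)}$.*

*Proof.* We have $h\ge t/2$ within distance $\varrho=\{t/(2M)\}^{1/\beta}\le1$ of $x$. This ball meets $S_X$ in a set of volume at least $\varrho^p$. ∎

In particular, for an admissible covariate,
$$\sup_xS_j(a|x)\le Ke^{-a/(1+q)}.\tag{6}$$

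**Proof of Theorem 2.1.** Write $S_j=S_j(a|x)$. By (5), (6) and $\int S_j\,d\mu=e^{-a}$,
$$\Pr(Y^{(1)}>a,Y^{(2)}>a)\le K\int(S_1^{1/\bar\eta}+S_2^{1/\bar\eta})\,d\mu\le K\exp\Big\{-a-a\,\frac{1/\bar\eta-1}{1+q}\Big\}.$$
This is (i). Its sharpness is shown in Case 1 of Section 4.

For (ii), compactness and continuity give $\limsup_{t\to0}\sup_xC(x)t^{1/\eta(x)-1}\le\bar\chi$. Fix $\chi>\bar\chi$. By (6), for large $a$ and all $x$,
$$S(a,a|x)\le\min\{\min(S_1,S_2),\ \chi\max(S_1,S_2)\}\le\frac{\chi}{1+\chi}(S_1+S_2).$$
The last step averages the two terms with weights $\chi/(1+\chi)$ and $1/(1+\chi)$. Integrating and letting $\chi\downarrow\bar\chi$ gives $\chi_0\le2\bar\chi/(1+\bar\chi)$, which is (ii).

For sharpness, fix $\chi\in(0,1)$ and a small $\varepsilon>0$, and let $X$ be uniform. Choose Lipschitz functions $h_1,h_2:S_X\to[0,1]$ with $\max(h_1,h_2)\equiv1$ and $Eh_j(X)=(1+\varepsilon)/2$. Given $X=x$, let a random set $J$ equal $\{1,2\}$ with probability $\chi/2$, equal $\{j\}$ with probability $(1-\chi)h_j(x)/2$, and be empty otherwise. With $W$ an independent unit exponential variable, put $Y^{(j)}=W$ if $j\in J$ and $Y^{(j)}=-W$ otherwise. Then $X$ is admissible with $\eta\equiv1$ and $C\equiv\chi$. After standardizing the margins, $\chi_0=2\chi/\{1+\chi+\varepsilon(1-\chi)\}$. ∎

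From now on $(\mathcal G)$ is assumed. Integrating its lower bound over a unit square gives, for $a,b>0$,
$$\Pr(Y^{(1)}>na,Y^{(2)}>nb)\ge e^{-ng(a,b)-o(n)}.\tag{7}$$
Hence $g(a,b)\ge\max(a,b)$. The upper bound in $(\mathcal G)$ then yields
$$f(y)\le K_\varepsilon e^{-(1-3\varepsilon)g(y)-\varepsilon|y|/2}\quad\text{if }\max(y_1,y_2)\ge1.\tag{8}$$
Therefore, for Borel sets $B$ bounded away from the origin,
$$\Pr(Y\in nB)\le\exp\{-n\inf_Bg+o(n)\}.\tag{9}$$
The remaining identities in (2) follow from (7) and (9).

Taking $k=1$ in (3), and using (2) for general $k$, every chain satisfies
$$(1+q)m\theta\ge1,\qquad m\theta+w\ge1,\qquad \max(\ell_k,\ell_{k+1})\le(1+q)m\theta^k.\tag{10}$$

**Lemma A.2.** *The infimum defining $\Phi_j(\theta)$ is attained, and $\Lambda$ is strictly increasing.*

*Proof.* By (10), each $\ell_k$ is bounded along a minimizing sequence, so a diagonal argument gives a minimizer. Let $\theta'<\theta$. An optimal chain for $\theta'$ becomes a chain for $\theta$ when $m>0$ is replaced by $m\theta'/\theta$. Thus $\Phi_j(\theta)<\Phi_j(\theta')$ for both $j$, and homogeneity gives $\Lambda(\theta)>\Lambda(\theta')$. ∎

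**Proof of Theorem 3.1(i).** We may assume that $\theta:=\bar\eta<1$. For $\ell,m,w\ge0$, say that $(j,\ell,m,w)$ *occurs* if, for every $\varepsilon>0$, there are arbitrarily large $n$ with
$$\mu\big\{x:S_j(n(\ell-\varepsilon)|x)\ge e^{-n(m+\varepsilon)}\big\}\ge e^{-n(w+\varepsilon)}.$$
Every quadruple with $\ell=0$ occurs. We use three assertions.

**Assertion 1.** If $(j,\ell,m,w)$ occurs, then so does $(j,\ell,m,\min(w,qm))$.

**Assertion 2.** If $(j,\ell,m,w)$ occurs, then there is $\ell'\ge0$ such that $g_j(\ell,\ell')\le m+w$ and $(3-j,\ell',m\theta,w)$ occurs.

**Assertion 3.** For all $a,b>0$, there are $m,w\ge0$ with $m+w=g(a,b)$ such that $(1,a,m\theta,w)$ or $(2,b,m\theta,w)$ occurs.

Start from Assertion 3 and apply Assertions 1 and 2 alternately. This produces a sequence satisfying (3), either of type 1 with $\ell_1=a$ or of type 2 with $\ell_1=b$. By homogeneity,
$$g(a,b)\ge\min\{a\Phi_1(\theta),b\Phi_2(\theta)\}.$$
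Hence $\Lambda(\theta)\ge1$, and so $\theta\ge\eta_q$.

*Proof of Assertion 1.* The sets in the definition are non-empty, so Lemma A.1 shows that $(j,\ell,m,qm)$ occurs.

*Proof of Assertion 2.* Integrating $S_j$ shows that $\ell\le m+w$. By (2), we can therefore define
$$\ell':=\min\{b\ge0:g_j(\ell,b)\le m+w\}.$$
If $\ell'=0$ we are done. Otherwise $\ell>0$, and we fix $\varepsilon\in(0,\ell')$. By homogeneity, $g_j(a,b)>m+w$ whenever $a\ge\ell$ and $b\le\ell'-\varepsilon$. The sublevel sets of $g$ are compact. Hence, for some $0<\delta<\min(\varepsilon,\ell)$, we have $g_j\ge m+w+3\delta$ on $\{a\ge\ell-\delta,\ b\le\ell'-\varepsilon\}$. By (9), the event
$$B_n:=\{Y^{(j)}>n(\ell-\delta),\ Y^{(3-j)}\le n(\ell'-\varepsilon)\}$$
has probability at most $e^{-n(m+w+3\delta)+o(n)}$. By Markov's inequality, $\Pr(B_n|X=x)\le e^{-n(m+\delta)}/2$ outside a set of measure at most $e^{-n(w+2\delta)+o(n)}$.

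Put $u:=S_j(n(\ell-\delta)|x)$ and $v:=S_{3-j}(n(\ell'-\varepsilon)|x)$. For arbitrarily large $n$, there is thus a set of measure at least $e^{-n(w+\delta)}/2$ on which $u\ge e^{-n(m+\delta)}$ and, by (5),
$$u/2\le u-\Pr(B_n|X=x)\le K\max(u,v)^{1/\theta}.$$
By (6), $u\to0$ uniformly in $x$. As $\theta<1$, the maximum must equal $v$ for large $n$. Hence $v\ge ce^{-n\theta(m+\delta)}$ on that set, which proves the assertion.

*Proof of Assertion 3.* Put $G:=g(a,b)$ and $h_n(x):=S(na,nb|x)$. Split $\int h_n\,d\mu$ over the sets $\{e^{-i-1}<h_n\le e^{-i}\}$, for integers $0\le i\le n(G+1)$. The rest contributes at most $e^{-n(G+1)}$. By (7), some $i_n$ satisfies
$$\mu(h_n>e^{-i_n-1})\ge e^{i_n-nG-o(n)}.$$
Along a subsequence, $i_n/n\to m\in[0,G]$. Put $w:=G-m$. By (5), at each point of the displayed set, $S_1(na|x)$ or $S_2(nb|x)$ is at least $ce^{-\theta i_n}$. For infinitely many $n$ in the subsequence, the same alternative holds on at least half of the set. ∎

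**Proof of Theorem 3.1(ii).** Let $\nu$ be the measure with density $f$. We write $\nu=\int_{S_X}\nu_x\,dx$, where the joint tail of each $\nu_x$ is lighter than required, and then add the prescribed joint tail.

Put $\kappa(x):=1/\eta(x)$ and $d:=\min(1,1/\bar\eta-1)>0$. Fix $\theta\in(\eta_q,\bar\eta)$. Choose an open cube $V\subset S_X$ and $\tau_1>0$ such that $\kappa(x)+\tau_1\le1/\theta$ on $V$. By Lemma A.2, $\Lambda(\theta)>1$. We drop the argument $\theta$ from $\Phi_j$ and $\Lambda$.

*Step 1: finite chains.* For each $j$ we construct an integer $N\ge1$, levels
$$\ell_0=\Phi_j/\Phi_{3-j},\qquad\ell_1=1,\qquad\ell_2,\dots,\ell_N>0,\qquad\ell_k=0\ \ (k>N),$$
and numbers $m_k=m_0\theta^k$ and $w_0>\dots>w_N>0$, such that
$$w_k<qm_k,\qquad \ell_{k+2}<\ell_k\qquad(0\le k\le N),\tag{11}$$
$$g_{j_k}(\ell_k,\ell_{k+1})<m_k+w_k\qquad(1\le k\le N),\tag{12}$$
$$\min\{g_j(a,b):a\ge1,\ b\ge\ell_0\}>m_0+w_0.\tag{13}$$
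Their dependence on $j$ is suppressed.

Take an optimal chain $(m^*,w^*,\ell^*)$. For small $\varepsilon>0$, put $m_0:=m^*+\varepsilon$ and $w_0:=\min(w^*+\varepsilon,qm_0\theta)$. This raises the right side of (3) by at least $\varepsilon\theta^k$.

Consider the levels $\ell_k^*\{1-(k-1)/R\}_+$. Their $k$th consecutive pair differs by at most $\ell_{k+1}^*/R$ from $(\ell_k^*,\ell_{k+1}^*)$ multiplied by a factor in $[0,1]$. The vectors $\theta^{-k}(\ell_k^*,\ell^*_{k+1})$ are bounded, by (10). By homogeneity and local uniform continuity of $g$, for large $R$ these levels satisfy (3) strictly with $(m_0,w_0)$.

Among the sequences that start at 1, satisfy (3) strictly with $(m_0,w_0)$ and contain a zero, choose one whose first zero $\ell_{N+1}$ comes earliest. Set all later terms to zero. Suppose that $\ell_{k+2}\ge\ell_k$ for some $1\le k\le N$. Replace $\ell_{k+i}$ by $(\ell_k/\ell_{k+2})\ell_{k+2+i}$ for all $i\ge0$. Since the right side of (3) decreases in $k$, the strict inequalities persist, while the first zero comes earlier. This is a contradiction, so $\ell_{k+2}<\ell_k$ for $1\le k\le N$.

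For $k=0$, the shifted sequence $\ell_2,\ell_3,\dots$ satisfies (3) for type $3-j$ with parameters $(m_0\theta,w_0)$. Hence, for small $\varepsilon$,
$$\ell_2\Phi_{3-j}\le m_0\theta+w_0\le\Phi_j+2\varepsilon-m^*(1-\theta)<\Phi_j,$$
that is, $\ell_2<\ell_0$. The left side of (13) equals $\Lambda\Phi_j>\Phi_j$, so (13) also holds for small $\varepsilon$. Finally, take $w_k:=\min(w_0,qm_k)-k\varepsilon'$ for $1\le k\le N$, with $\varepsilon'>0$ small.

*Step 2: a decomposition with light joint tails.* By continuity and homogeneity, for every $\varepsilon>0$ there is $A_\varepsilon$ with $|g(y)-g(z)|\le\varepsilon|z|+A_\varepsilon|y-z|$. Combining this with $(\mathcal G)$ and enlarging $A_\varepsilon$, we get for all $z\in[0,\infty)^2$
$$|\ln f(y)+g(z)|\le\varepsilon|z|+A_\varepsilon(1+|y-z|),\qquad y\in[1,\infty)^2.\tag{14}$$
The upper bound on $\ln f(y)$ contained in (14) holds whenever $\max(y_1,y_2)\ge1$.

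Let $z_{n,k}$ be the point with $j_k$th coordinate $n\ell_k$ and other coordinate $n\ell_{k+1}$. By (12) and (14), there is $A$ such that, for $y\in[1,\infty)^2$ and $1\le k\le N$,
$$e^{-n(m_k+w_k)-A|y-z_{n,k}|}\le Ke^{-c(n+|y|)}f(y),\qquad e^{-A|y|}\le Ke^{-c|y|}f(y).\tag{15}$$
Put $\varepsilon_*:=d/\{8(1+q)(1+1/\ell_0)\}$. Choose $L$ so large that, for both $j$,
$$dL\ge A,\qquad dL/2\ge A_{\varepsilon_*}+1,\qquad L(\ell_k-\ell_{k+2})\ge m_0\quad(0\le k\le N).\tag{16}$$
We shall choose $\varepsilon_0$, $n_0$ and $\varepsilon_1$, in that order. Constants never depend on $x,y,n$ or $\varepsilon_1$, and those used to choose $n_0$ do not depend on $n_0$.

Let $W$ be unit exponential and $U$ be uniform on $[0,1]$, independently. Let $\pi_i(a,b)$ be the law of the vector whose $i$th coordinate is $a+1+W/L$ and whose other coordinate is $b+1+U$. Define the *background*
$$\lambda:=\varepsilon_0\{\pi_1(0,0)+\pi_2(0,0)\}.$$
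By (15), we can fix $\varepsilon_0\in(0,1)$ such that $\lambda\le\nu/2$.

To each *label* $(j,n)$, with integer $n\ge n_0\geq1$, attach a centre $x_{j,n}$, the bumps
$$\varphi_k(x):=\min\{1,(2-\|x-x_{j,n}\|/\varrho_k)_+\},\qquad\varrho_k:=e^{-nw_k/p}\qquad(0\le k\le N),$$
and the *pieces*
$$\lambda_k:=e^{-nm_k}\pi_{j_k}(n\ell_k,n\ell_{k+1})\qquad(1\le k\le N).$$
For large $n_0$ we have $\varrho_{k+1}\ge2\varrho_k$, so that
$$\varphi_k(x)>0\ \Longrightarrow\ \varphi_{k+1}(x)=1\qquad(0\le k<N).\tag{17}$$
The radii are summable in $n$. For large $n_0$, the supports belonging to different labels can thus be placed disjointly inside $V$. We leave room there for two further labels $(j,0)$, each having a single bump $\varphi_0$ of some fixed radius.

The measure $(\int\varphi_k\,dx)\lambda_k$ is carried by $[1,\infty)^2$ and has density at most $Ke^{-n(m_k+w_k)-L|y-z_{n,k}|}$. By (15), the sum of these measures over all labels and all $k\ge1$ is at most $\nu/2$ when $n_0$ is large. Subtract this sum and $\lambda$ from $\nu$, and call the remainder $\nu^\circ$, so that $0\le\nu^\circ\le\nu$. Up to a null set, the quadrant is partitioned by
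$$D_{j,n}:=\{n+1\le y_j<n+2,\ y_{3-j}>\ell_0y_j\}\quad(n\ge n_0),\qquad D_{j,0}:=\{y_j<n_0+1,\ y_{3-j}>\ell_0y_j\}.$$
Give every label the further piece $\lambda_0:=\nu^\circ(\cdot\cap D_{j,n})/\int\varphi_0\,dx$, and set
$$\nu_x:=\lambda+\sum_{\text{labels}}\ \sum_{k\ge0}\varphi_k(x)\lambda_k .$$
By construction, $\int\nu_x\,dx=\nu$.

For $n\ge n_0$ and $0\le k\le N$, the pieces have the following property:

(P) The $j_{k+1}$th margin of $\lambda_k$ is carried by $[n\ell_{k+1}+1,\,n\ell_{k+1}+2]$ and has density at most $Ke^{-nm_k}$.

For $k\ge1$ this holds by definition. For $k=0$ it follows from (8), (13) and $\int\varphi_0\,dx\ge e^{-nw_0}$.

By (P), the map $x\mapsto\varphi_k(x)\lambda_k$ is $\beta$-Hölder in total variation with constant at most $K\varrho_k^{-\beta}e^{-nm_k}=Ke^{-n(m_k-w_k/q)}$. These constants are summable by (11). So $x\mapsto\nu_x$ is $\beta$-Hölder in total variation, and the mass of $\nu_x$ lies in $[2\varepsilon_0,K]$.

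Write $T_i(a):=\nu_x(y_i>a)$, suppressing $x$. The background and Lemma A.1 give
$$\varepsilon_0e^{-La}\le T_i(a)\le Ke^{-a/(1+q)},\qquad a\ge0.\tag{18}$$
Put $t_0:=\varepsilon_0e^{-L(n_0+2)}$. We claim that, if $t:=\max_iT_i(a_i)\le t_0$, then
$$\nu_x(y_1>a_1,y_2>a_2)\le Kt^{1/\theta}\mathbb 1_V(x)\le Kt^{\kappa(x)+\tau_1}.\tag{19}$$
Indeed, $a_1,a_2\ge n_0+2$ by (18). So the background, the labels $(j,0)$ and the pieces $\lambda_N$ contribute nothing. If a piece with $k<N$ contributes, then $a_{j_{k+1}}<n\ell_{k+1}+2$ by (P), and $\varphi_{k+1}(x)=1$ by (17). The piece $\lambda_{k+1}$ then forces $t\ge e^{-L}e^{-nm_{k+1}}$. Hence the contribution is at most $Ke^{-nm_k}\le Kt^{1/\theta}$. At most one label is present at $x$, and none outside $V$. This proves (19).

*Step 3: the prescribed joint tail.* Let $\Sigma_x$ be the measure on $[0,t_0]^2$ with density
$$\varepsilon_1\kappa(x)\max(u,v)^{\kappa(x)-2}\,\mathbb 1_{\{1/2\le u/v\le2\}}.$$
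Then $\Sigma_x([0,t]^2)=\varepsilon_1t^{\kappa(x)}$ for $t\le t_0$. Define $\sigma_x$ by
$$\sigma_x(y_1>a_1,y_2>a_2):=\Sigma_x([0,T_1(a_1)]\times[0,T_2(a_2)]).$$
Its density $\sigma_x(y)$ equals the density of $\Sigma_x$ at $(T_1(y_1),T_2(y_2))$ times $f_1(y_1)f_2(y_2)$, where $f_1,f_2$ are the marginal densities of $\nu_x$. We show that $\nu$ can supply this extra mass:
$$\int\sigma_x(y)\,dx\le K\varepsilon_1e^{-c|y|}f(y).\tag{20}$$

Where $\sigma_x(y)>0$, put $t:=\max_iT_i(y_i)$. Then $y_i\ge n_0+2$ and $t/2\le T_i(y_i)\le t$ for both $i$, and
$$\sigma_x(y)\le K\varepsilon_1t^{d-1}f_1(y_1)f_2(y_2).$$

Suppose first that $x$ lies in the support of a label $(j,n)$ with $n\ge n_0$. The two values of $j$ are treated alike, so take $j=1$. Regard the two halves of the background as pieces $N+1$ and $N+2$, with $\varphi_k\equiv1$ and $m_k:=0$. For $1\le k\le N+2$, put
$$\Delta_k:=y_{j_k}-n\ell_k-1,\qquad H_k:=\varphi_k(x)e^{-nm_k-L\Delta_k}\mathbb 1_{\{\Delta_k\ge0\}}.$$
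The exponential tail of piece $k$ shows that $H_k\le Kt$ for $k\ge1$. Let $H_0$ be the density at $y_2$ of the second margin of $\varphi_0(x)\lambda_0$. By (P) and (17), the $j_{k+1}$th marginal density of $\varphi_k(x)\lambda_k$ is at most $KH_{k+1}$ for $0\le k\le N$. Therefore
$$f_1(y_1)\le K\sum_{k\text{ odd}}H_k,\qquad f_2(y_2)\le K\sum_{k\text{ even}}H_k .$$
It remains to bound $t^{d-1}H_kH_{k'}$ for $k<k'$ of opposite parity.

We first check that
$$H_k>0\ \Longrightarrow\ \Delta_{k'}\ge\Delta_{k+1}\ge0 .\tag{21}$$
The first inequality follows from (11). The second is clear for $k\ge N$, so let $k<N$. Then $H_k>0$ gives $y_{j_k}\ge n\ell_k$. The pieces of index at most $k$ have total mass at most $Ke^{-nm_k}$. The later pieces give the set $\{y':y'_{j_k}>n\ell_k\}$ mass at most $Ke^{-Ln(\ell_k-\ell_{k+2})}$, which is at most $Ke^{-nm_k}$ by (16). Hence $t\le2T_{j_k}(y_{j_k})\le Ke^{-nm_k}$. On the other hand, $\Delta_{k+1}<0$ would give $t\ge e^{-nm_{k+1}}$, by (17). These bounds are incompatible if $n_0$ is large, which proves (21).

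*Pairs with $k\ge1$.* Since $H_{k'}\le Kt$ and $d\le1$, we have $t^{d-1}H_{k'}\le KH_{k'}^d$. By (21),
$$t^{d-1}H_kH_{k'}\le K\varphi_k(x)e^{-nm_k-dL|y-z_{n,k}|}.$$
For $k\le N$, the integral of this over $x$ is at most $Ke^{-c(n+|y|)}f(y)$, by (15) and (16). For $k=N+1$, the bound is $Ke^{-dL|y|}\le Ke^{-c|y|}f(y)$, uniformly in $x$.

*Pairs with $k=0$.* Here $y_2\ge n\ell_0$ and $\Delta_1\ge0$. By (18) and (21),
$$t^{d-1}H_0H_{k'}\le KH_0t^{d/2}H_{k'}^{d/2}\le KH_0\exp\Big\{-\frac{dy_2}{2(1+q)}-\frac{dL\Delta_1}2\Big\}.$$
Apply (14) twice with $z=(n,y_2)$, once for an upper and once for a lower bound. This gives
$$\int H_0\,dx\le\int_{n+1}^{n+2}f(a,y_2)\,da\le Kf(y)\exp(2\varepsilon_*|z|+A_{\varepsilon_*}\Delta_1).$$
Since $|z|\le(1+1/\ell_0)y_2$, we have $2\varepsilon_*|z|\le dy_2/\{4(1+q)\}$. By (16), the integral of the pair over $x$ is thus at most
$$Kf(y)\exp\Big\{-\frac{dy_2}{4(1+q)}-\Delta_1\Big\}\le Ke^{-c(n+|y|)}f(y).$$

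*The remaining $x$.* For the label $(1,0)$, only the background contributes to $f_1(y_1)$, because $y_1\ge n_0+2$. The pair involving $H_0$ is bounded as above, with $n=0$, $\Delta_1=y_1-1$, and the integral in $a$ taken over $(0,n_0+1)$. The label $(2,0)$ is treated alike. The only other term, for these labels and for $x$ outside all supports, is the background pair, which has been bounded uniformly in $x$.

Summing over the labels proves (20).

*Step 4: conclusion.* Put $s(y):=\int\sigma_x(y)\,dx/f(y)$ on $[1,\infty)^2$, and $s:=0$ elsewhere. By (20), we can choose $\varepsilon_1$ so that $s(y)\le e^{-c|y|}/2$. Define
$$\nu_x':=(1-s)\nu_x+\sigma_x .$$
Then $\int\nu_x'\,dx=(1-s)\nu+s\nu=\nu$. Let $(X,Y)$ have law $dx\,\nu'_x(dy)$. Thus $Y$ has density $f$, and $f_X(x)$ is the mass of $\nu'_x$, which lies in $[\varepsilon_0,K]$.

Both $(1-s)\nu_x$ and $\Sigma_x$ are $\beta$-Hölder in $x$ in total variation, and the marginal densities of $\Sigma_x$ are uniformly bounded. Hence $T_i'(a):=\nu'_x(y_i>a)$ is $\beta$-Hölder in $x$, uniformly in $a$, and so is $f_X$. The conditional margins are continuous, and $(\mathcal F)$ holds.

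Let $\tau:=\min(c/L,d,\tau_1)$, with $c$ as in the bound on $s$. By (18), $e^{-ca}\le KT_i(a)^{c/L}$. Also $\sigma_x(y_i>a)\le KT_i(a)^{\kappa(x)}$. Uniformly in $x$ and $a$, therefore,
$$T_i'(a)\ge T_i(a)/2,\qquad T'_i(a)=T_i(a)\{1+O(T_i(a)^\tau)\}.$$
The conditional quantiles $a_i$ at tail probability $t$ solve $T_i'(a_i)=tf_X(x)$. So $T_i(a_i)=tf_X(x)\{1+O(t^\tau)\}$. For small $t$, the quantity $\sigma_x(y_1>a_1,y_2>a_2)$ lies between $\varepsilon_1\min_iT_i(a_i)^{\kappa(x)}$ and $\varepsilon_1\max_iT_i(a_i)^{\kappa(x)}$. Together with (19), this gives
$$\Pr(Y^{(1)}>a_1,Y^{(2)}>a_2\mid X=x)=\varepsilon_1f_X(x)^{\kappa(x)-1}t^{\kappa(x)}\{1+O(t^\tau)\},$$
uniformly in $x$. This is $(\mathcal M)$, with the $\beta$-Hölder function $C=\varepsilon_1f_X^{\kappa-1}$. ∎

**Proof of Proposition 3.1.** (i) By (10), every chain satisfies
$$m+w\ge1+m(1-\theta)\ge1+\frac{1/\theta-1}{1+q}=:\Phi_*(\theta).\tag{22}$$
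Hence $\Lambda(\theta)\le1/\{\eta_0\Phi_*(\theta)\}$, and the right side is at least 1 exactly when $\theta\ge\theta_q$. If $\theta\ge\max(\alpha_1,\alpha_2)$, take
$$m=\frac1{(1+q)\theta},\qquad w=\frac q{1+q},\qquad\ell_{k+1}=\alpha_{j_k}\ell_k.$$
Then (3) reads $\ell_k\le\theta^{k-1}$, which is true. So $\Phi_1=\Phi_2=\Phi_*$ for such $\theta$, and (i) follows. By (2), $\alpha_j\le\eta_0$, so in particular $\eta_q<1$.

(ii) Sufficiency follows from (i). Suppose that $\alpha_1>\theta_q$, and fix $\theta'\in(\theta_q,\alpha_1)$. Then $\Gamma:=\min_{b\le\theta'}g(1,b)>1$. Consider a chain for some $\theta<\theta'$. Since $\ell_k=O(\theta^k)$, there is a first $k$ with $\ell_{k+1}\le\theta'\ell_k$. For this $k$ we have $\ell_k\ge\theta^{k-1}$, so (3) gives $(1+q)m\theta\ge\Gamma$. By the first inequality in (22),
$$\Phi_1(\theta)\ge1+\Gamma\,\frac{1/\theta-1}{1+q}.$$
This exceeds $1/\eta_0$ in a neighbourhood of $\theta_q$. Hence $\eta_q>\theta_q$.

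(iii) For $\theta\in(\eta_q,1)$, Lemma A.2 provides a chain with $m+w\le1/\eta_0$. It satisfies $g(\eta_0\ell_k,\eta_0\ell_{k+1})\le1$. If $\eta_0\ell_k\ge e_k>0$, scale this point down until its first coordinate is $e_k$. This shows that $\eta_0\ell_{k+1}\ge e_{k+1}$. If $e_k=0$, then $e_{k+1}=0$. By induction, $\eta_0\ell_k\ge e_k$ for all $k$. Now (10) and (22) give
$$e_k\le\eta_0(1+q)m\theta^k\le(1+q)\theta^k\,\frac{1-\eta_0}{1-\theta}.$$
Let $\theta\downarrow\eta_q$. ∎

**Proof of Corollary 4.1.** We first verify $(\mathcal G)$. Let $z_j$ be the standard normal quantile of order $1-e^{-y_j}$. Then
$$\ln f(y)=-y_1-y_2-\frac{r^2z_1^2+r^2z_2^2-2rz_1z_2}{2(1-r^2)}-\frac12\ln(1-r^2).$$
For $y_j\ge1$ we have $0<z_j=\sqrt{2y_j}+O(1)$. Hence $\ln f=-g+O(|y|^{1/2})$ on $[1,\infty)^2$. If $y_2<1\le y_1$, then $z_2$ is bounded above. Since $r\ge0$, it follows that $\ln f\le-y_1/(1-r^2)+O(y_1^{1/2})$. With symmetry, this proves $(\mathcal G)$.

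Part (i) is Proposition 3.1(i)–(ii), because $r^2\le\theta_q$ is equivalent to $qr^2\le1+2r$.

For the other parts, write $g(a,b)=a+(\sqrt b-r\sqrt a)^2/(1-r^2)$. For $\psi\in[0,\pi/2]$, this gives
$$g(\cos^2\psi,b)\le1\iff\cos(\psi+\omega)\le\sqrt b\le\cos(\psi-\omega).\tag{23}$$
As $\eta_0=\cos^2(\omega/2)$, it follows that
$$e_k=\cos^2\{(k-\tfrac12)\omega\}\qquad\text{when }(k-\tfrac12)\omega\le\pi/2.\tag{24}$$

For an upper bound, let $\psi\in[0,\omega/2)$ and an integer $N\ge1$ satisfy $\psi+N\omega\ge\pi/2$. Put
$$w=\frac1{\cos^2\psi},\qquad m=\frac w{q\theta^N},\qquad\ell_k=w\cos^2\big[\min\{\psi+(k-1)\omega,\pi/2\}\big].$$
By (23), $g(\ell_k,\ell_{k+1})\le w\le qm\theta^k$ for $k\le N$, while $\ell_k=0$ for $k>N$. This is therefore a chain. Its cost $m+w$ is at most $1/\eta_0$ when $q\theta^N\ge\eta_0/(\cos^2\psi-\eta_0)$. Hence
$$q\,\eta_q^N\le\frac{\eta_0}{\cos^2\psi-\eta_0}.\tag{25}$$

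In the range of $\omega$ given in (ii), we may take $\psi=(\pi/2-N\omega)_+$ in (25), and $e_N>0$ by (24). So (25), and (4) with $k=N$, prove (ii).

In (iii) we have $q=p$. By Theorem 3.1, the required covariate exists if $\eta_q<1/2$ and does not exist if $\eta_q>1/2$. The sign of $1/2-\theta_q$ is that of $p-2r/(1-r)$. So the formula for $r^2<1/2$ follows from Proposition 3.1(i).

For general $r$, (4), (24) and $\eta_q\le1/2$ give
$$1+p(r)\ge\frac{2^k\cos^2\{(k-\frac12)\omega\}}{1-r}\qquad\text{when }(k-\tfrac12)\omega\le\pi/2 .$$
The choice $r=0.99$, $k=9$ gives the bound $p>6600$ quoted in the Introduction. The choice $k=\lfloor\pi/(2\omega)\rfloor$ makes the squared cosine at least $\sin^2(\omega/2)=(1-r)/2$. In the other direction, apply (25) with $\psi=0$ and $N=\lceil\pi/(2\omega)\rceil$. Together these yield
$$2^{\lfloor\pi/(2\omega)\rfloor-1}-1\le p(r)\le2^{\lceil\pi/(2\omega)\rceil}\,\frac{1+r}{1-r}+1 .$$
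Since $\ln\{1/(1-r)\}=o(1/\omega)$ as $r\to1$, part (iii) follows. ∎
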